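# Sample complexity of distributed pre-training in Denoising autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoising autoencoder with $d_v$ visible and $d_h$ hidden units can be pre-trained by workers that each see a random fraction $\tau$ of an example. The existing analysis of this scheme needs $\tau>1-\zeta$, where $\zeta$ is the corruption probability. We study the whole range of $\tau$, for arbitrary data in $[0,1]^{d_v}$ and polynomially large weights, and find two thresholds. At $\tau=1-\zeta$, the number of examples needed to match the best autoencoder jumps from polynomial to $\exp(d_h^{\Omega(1)})$. Consistent pre-training nevertheless remains possible until each worker sees about $\sqrt{d_hd_v}$ units, and below that size no amount of data suffices. For small $\tau$ above this second threshold, the sample size is $\exp(\tilde\Theta(d_h/\tau))$. The upper bounds come with an explicit stochastic gradient that touches only the worker's own section of the network. The lower bounds hold for every learner, including those whose output is not an autoencoder.

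## 1 Introduction

Reconstructing an input from a masked copy is a standard way to initialize a deep network, from stacked denoising autoencoders (DA) (Vincent et al., 2010) to masked autoencoders (He et al., 2022). Large networks are trained on many machines (Dean et al., 2012), and communication is cheapest when each machine trains a small section on its own (Yuan et al., 2022). Ithapu, Ravi and Singh (2015) analyzed such a scheme for DAs. Each of their *sub-DAs* keeps the hidden layer and a random fraction $\tau$ of the visible layer. When $\tau>1-\zeta$, the missing units can be counted as part of the corruption, and they give a sample size of order $(\tau d_hd_v)^{3/2}/\epsilon^2$ for reaching a small gradient. Their experiments suggest that much smaller sections also work. This leaves a basic question open: how finely can the network be divided before it stops learning what the undivided network would learn?

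Several lines of work bear on this question. Learning from a few attributes per example goes back to Ben-David and Dichterman (1998). It has polynomial cost for linear regression (Cesa-Bianchi et al., 2011), and it can be impossible under other losses (Bullins et al., 2016). The closest learning result is that of Kou, Wang and Meka (2027). They show that halfspaces with margin $\gamma$, tested on clean inputs, need $\exp(\Theta(\min\{d,\gamma^{-1/2}\}))$ training examples under a fixed erasure rate. Daras et al. (2023) train denoisers on incomplete data by masking it further, which corresponds to $\tau>1-\zeta$. Lossy population recovery goes in the opposite direction and undoes erasures, in order to estimate the probabilities of individual strings (Moitra and Saks, 2013; Polyanskiy et al., 2017). Finally, Haramaty, Lee and Viola (2018) showed that roughly $\sqrt d$-wise independence plus noise fools product tests. Their statement compares a distribution with the uniform one, whereas we must handle arbitrary data. To our knowledge, no earlier result gives the section size or the sample size needed by a nonlinear denoiser when $\tau<1-\zeta$.

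Our main **contributions** are in the table below. Here $k=\tau d_v$ is the number of visible units per sub-DA, and $N^*$ is the number of examples needed to come within a fixed $\epsilon\le1$ of the optimal reconstruction error. The precise statement is Corollary 4.6.

| Size of a sub-DA | Sample size $N^*$ |
|---|---|
| fixed $\tau>1-\zeta$ | polynomial |
| fixed $\tau<1-\zeta$ | between $\exp(d_h^{\Omega(1)})$ and $\exp(\tilde O(d_h))$ |
| $\sqrt{d_hd_v}\cdot\mathrm{polylog}\le k\le d_v/\mathrm{polylog}$ | $\exp(\tilde\Theta(d_hd_v/k))$ |
| $k\le\sqrt{d_hd_v}/\mathrm{polylog}$ | infinite |

The last two rows hold for every excess error up to order $d_h/\log d_h$. In contrast, excess error $\tilde O(d_h/\tau)$ is always attainable with polynomially many examples. The upper bound in the third row rests on a fact about networks of any depth. After averaging over the masking noise, a network whose first layer has width $d_h$ is uniformly close to an average of functions of $\tilde O(\sqrt{d_hd_v})$ inputs each.

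## 2 Preliminaries

We abbreviate $d=d_v$, $h=d_h$ and $p=1-\zeta$, with $\zeta\in(0,1)$ fixed. The positive constants $C,c$ depend only on $\zeta$ and may change between occurrences. For a signed or complex measure, $\|\cdot\|$ is its total mass in absolute value.

Given an input ${\bf x}$, its corruption $\tilde{\bf x}$ keeps each coordinate independently with probability $p$ and sets it to $0$ otherwise. A DA has tied weights ${\bf W}\in\mathbb R^{h\times d}$, with columns ${\bf W}_j$, and biases ${\bf b},{\bf b}'$. Writing $\theta=({\bf W},{\bf b},{\bf b}')$ and $\sigma$ for the sigmoid, its objective is
$$f(\theta)=\mathbb E\,\big\|{\bf x}-\sigma\big({\bf W}^T\sigma({\bf W}\tilde{\bf x}+{\bf b})+{\bf b}'\big)\big\|^2. \tag{1}$$

**Assumption (A1).** The input has an arbitrary unknown distribution $\mathcal D$ on $[0,1]^d$.

**Assumption (A2).** The parameters range over the box $\Theta$ in which every weight and bias lies in $[-B,B]$, where $B\ge3$. We write $f^*=\min_\Theta f$.

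A *fragment* is a pair $(S,{\bf x}_S)$, where ${\bf x}\sim\mathcal D$ and $S$ is an independent uniformly random $k$-subset of $[d]$. We put $\tau=k/d$. A fragment is what a sub-DA sees in one call to its stochastic first order oracle ($\mathcal{SFO}$). Different calls use independent examples. Workers may share parameters or anything else they have seen, but they cannot combine activations computed on a common example.

**Definition (Sample size).** $N^*(k,\epsilon)$ is the least $N$ for which some learner, given $N$ fragments, returns a map $\hat{\bf x}:[0,1]^d\to[0,1]^d$ with
$$\mathbb E\|{\bf x}-\hat{\bf x}(\tilde{\bf x})\|^2\le f^*+\epsilon\quad\text{for every }\mathcal D .$$
The expectation includes the training data. If there is no such $N$, then $N^*=\infty$.

The lower bounds have to concern reconstruction error and not gradient norms, because saturating the output units makes the gradient tiny without using any data.

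*High Level Idea.* The loss depends on $\tilde{\bf x}$ only through the $h$ numbers ${\bf W}\tilde{\bf x}$. A Fourier expansion in these numbers writes it as a combination of products over the visible units. The mean of such a product at one corruption level is an analytic continuation of means of related products at a heavier level, and a fragment can estimate those. The continuation amplifies errors by $\exp(\tilde O(h/\tau))$, while a fragment simulates the heavier corruption up to an error $2^{-k}$. These balance at $k\approx\sqrt{hd}$. For the converse, we hide about $h/\log h$ bits in the input so that a DA can read all of them and a fragment can read none.

## 3 Distributed DA pre-training from fragments

We begin with products. Polyanskiy et al. (2017), following Moitra and Saks (2013), map nested discs to half-planes and apply the three-lines theorem. The next lemma applies this change of variables to every factor at once and makes the continuation explicit. Let $\mathbb D$ be the closed unit disc.

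**Lemma 3.1 (Changing the corruption level).** *Let $0<q<p$, $\kappa=\frac{p(1-q)}{q(1-p)}$ and $\delta\in(0,1)$. There are maps $M_t:\mathbb D\to\mathbb D$, $t\in\mathbb R$, and a complex measure $\mu$ with $\|\mu\|\le\delta^{1-\kappa}/\sqrt{\kappa^2-1}$, such that for any finite family $z_j\in\mathbb D$,*
$$\Big|\prod_j(1-p+pz_j)-\int\prod_j\big(1-q+qM_t(z_j)\big)\,\mu(dt)\Big|\le\delta .$$

*Proof.* Put $M_t(1)=1$, so that factors with $z_j=1$ can be dropped. For $z\neq1$, the number $w(z)=(1+z)/(1-z)$ has nonnegative real part. Define
$$M_t(z)=1-\frac{2}{1+q\,(it+w(z)/p)},\qquad \Phi(s)=\prod_j\Big(1-\frac{2}{1+s+w(z_j)/p}\Big).$$
The map $w\mapsto1-2/(1+w)$ sends the closed right half-plane into $\mathbb D$. Hence $M_t(z)\in\mathbb D$, and $\Phi$ is analytic and bounded by $1$ on $\operatorname{Re}s\ge0$. Let $a=(1-p)/p$, so that $\kappa a=(1-q)/q$. Substitution gives
$$\Phi(a)=\prod_j(1-p+pz_j),\qquad \Phi(\kappa a+it)=\prod_j\big(1-q+qM_t(z_j)\big).$$

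Let $K(s)=\delta^{1-s/a}\,2a/(s^2-a^2)$. In the strip $0\le\operatorname{Re}s\le\kappa a$, this function decays quadratically and has a single pole, at $a$, with residue $1$. Therefore
$$\Phi(a)=\frac1{2\pi}\int(\Phi K)(\kappa a+it)\,dt-\frac1{2\pi}\int(\Phi K)(it)\,dt .$$
The second term is at most $\frac{\delta}{2\pi}\int\frac{2a}{t^2+a^2}dt=\delta$ in absolute value. Take $\mu(dt)=K(\kappa a+it)\,dt/2\pi$. By Cauchy–Schwarz,
$$\|\mu\|\le\delta^{1-\kappa}\,\frac a\pi\,\sqrt{\frac{\pi}{(\kappa-1)a}\cdot\frac{\pi}{(\kappa+1)a}}=\frac{\delta^{1-\kappa}}{\sqrt{\kappa^2-1}} .\qquad\square$$

The bound does not depend on the number of factors, which is what allows us to pass to whole networks.

**Lemma 3.2 (Evaluating a masked network on a fragment).** *Let $g:\mathbb R^h\to[-1,1]$ be $L$-Lipschitz in the $\ell_\infty$ norm, with $L\ge1$. Let ${\bf W}\in[-B,B]^{h\times d}$, $\delta\in(0,\frac12)$ and $\Lambda_0=\log(LBhd/\delta)$. In each case below there is a randomized estimate $G$, computed from $g$, ${\bf x}_S$ and the columns ${\bf W}_j$ with $j\in S$, such that*
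$$\big|\mathbb E[G\mid{\bf x}]-\mathbb E[g({\bf W}\tilde{\bf x})\mid{\bf x}]\big|\le\delta\quad\text{for every }{\bf x}\in[0,1]^d .$$

1. *If $k\ge pd+\sqrt{d\Lambda_0}$, then $|G|\le1$.*
2. *If $k\ge C\sqrt{hd\Lambda_0}$, then $|G|\le\exp(Ch\Lambda_0/\tau)$.*

*Proof.* Let $S_q$ be a random set containing each unit independently with probability $q$. A fragment can simulate it as follows. Draw $J\sim\mathrm{Bin}(d,q)$ and take a uniform $J$-subset of $S$. If $J>k$, the simulation fails and we output $G=0$.

In the first case, use $q=p$ and output $g(\sum_{j\in S_p}{\bf W}_jx_j)$. By Hoeffding's inequality, the failure probability is at most $e^{-2\Lambda_0}\le\delta$.

In the second case, note that ${\bf W}\tilde{\bf x}\in[-R,R]^h$ for $R=Bd$. Extend $g$ from this cube by reflections to an $L$-Lipschitz function of period $4R$ in each variable. Convolve it with $\mathcal N(0,s^2I)$, where $s=\delta/(3L\sqrt h)$. This changes it by at most $\delta/3$ and produces a Fourier series
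$$\sum_{\xi}c_\xi e^{i\langle\xi,{\bf u}\rangle},\qquad \xi\in\tfrac{\pi}{2R}\mathbb Z^h,\qquad |c_\xi|\le e^{-s^2\|\xi\|^2/2}.$$
Comparing the sum with an integral gives $\sum|c_\xi|\le A:=(1+2R/s)^h$, and $\log A\le Ch\Lambda_0$. With $z_{\xi j}=e^{i\langle\xi,{\bf W}_j\rangle x_j}$, we have
$$\mathbb E\big[e^{i\langle\xi,{\bf W}\tilde{\bf x}\rangle}\mid{\bf x}\big]=\prod_j(1-p+pz_{\xi j}).$$

Apply Lemma 3.1 with $q=p\tau/6$ and accuracy $\delta_1=\delta/(3A)$. Then $6\le\kappa\le6/(\zeta\tau)$. Define
$$G=\operatorname{Re}\sum_\xi c_\xi\int\prod_{j\in S_q}M_t(z_{\xi j})\,\mu(dt). \tag{2}$$
Its size satisfies $|G|\le A\delta_1^{1-\kappa}\le\delta_1^{-\kappa}\le\exp(Ch\Lambda_0/\tau)$.

The product in (2) has mean $\prod_j(1-q+qM_t(z_{\xi j}))$ over $S_q$. With an exact copy of $S_q$, the bias would thus be at most $\delta/3+A\delta_1=2\delta/3$. The simulation fails with probability at most $\binom dkq^k\le(e/6)^k\le2^{-k}$. This adds a bias of at most $2^{-k}\exp(Chd\Lambda_0/k)$, which is below $\delta/3$ once $k^2$ exceeds a large multiple of $hd\Lambda_0$. $\square$

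*Remarks.* On $\{0,1\}^d$, the function $\mathbb E[G\mid{\bf x}]$ is a polynomial of degree at most $k$. So a masked network has approximate degree $O(\sqrt{hd\Lambda_0})$, whatever layers follow the first. The masking is essential, since without it a single majority unit has approximate degree $\Omega(d)$ (Paturi, 1992).

**Lemma 3.3 (An $\mathcal{SFO}$ for the whole DA).** *Let $\delta\in(0,\frac12)$ and $\Lambda_\delta=\log(Bhd/\delta)$. Put $V=1$ if $k\ge pd+C\sqrt{d\Lambda_\delta}$. Otherwise assume $k\ge C\sqrt{hd\Lambda_\delta}$ and put $V=\exp(Ch\Lambda_\delta/\tau)$. For each $\theta\in\Theta$, one fragment gives estimates of $f(\theta)$ and of every coordinate of $\nabla f(\theta)$, with bias at most $\delta$ and absolute value at most $(Bhd)^CV$. They use only ${\bf b}$ and $({\bf W}_j,b'_j)_{j\in S}$, and the gradient estimate is zero on all other parameters.*

*Proof.* Write the loss in (1) as $\sum_j\mathcal L_j$, with one term per output unit. Fix $j,l\in[d]$, possibly equal, and let $I=\{j,l\}$. Condition on ${\bf x}$ and on the corruption of the units in $I$.

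By the chain rule, $\mathcal L_j$ and its derivatives in $W_{il}$, $b_i$ and $b'_j$ are then functions of $\sum_{m\notin I}{\bf W}_m\tilde x_m$. These functions are determined by ${\bf b}$ and by the data and parameters of the units in $I$. Their values and Lipschitz constants are at most $(Bh)^C$.

Given $I\subseteq S$, the set $S\setminus I$ is a uniform $(k-|I|)$-subset of the remaining units. We draw the corruption on $I$ ourselves and apply Lemma 3.2 to the remaining units, after rescaling, with accuracy $\delta/(Bhd)^C$. We multiply the result by ${\bf 1}\{I\subseteq S\}/\Pr(I\subseteq S)\le d^2$ and sum over $j$. For the value of $f$ and for derivatives in the biases we take $l=j$. $\square$

This oracle can be used in the randomized stochastic gradient (RSG) method, in the projected form of Ghadimi, Lan and Zhang (2016). On $\Theta$, both $f$ and $\nabla f$ are Lipschitz with some constant $L'\le(Bhd)^C$. Let $\gamma=1/(2L')$, and let $\bar G^t$ be an average of $n$ independent gradient estimates at $\theta^t$. We iterate
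$$\theta^{t+1}=\mathrm{Proj}_\Theta(\theta^t-\gamma\bar G^t)$$
and stop at a uniformly random $R\in\{1,\dots,T\}$. Stationarity is measured by $\mathcal G(\theta)=\gamma^{-1}(\theta-\mathrm{Proj}_\Theta(\theta-\gamma\nabla f(\theta)))$, which equals $\nabla f(\theta)$ when the step stays in $\Theta$.

**Theorem 3.4 (Convergence and sample size of distributed DA).** *Let $\epsilon\in(0,1]$ and $\Lambda=\log(Bhd/\epsilon)$. Let*
$$N=\begin{cases}(Bhd/\epsilon)^C&\text{if }k\ge pd+C\sqrt{d\Lambda},\\ \exp(Ch\Lambda/\tau)&\text{otherwise, provided that }k\ge C\sqrt{hd\Lambda}.\end{cases}$$
*With at most $N$ fragments, RSG attains $\mathbb E\|\mathcal G(\theta^R)\|^2\le\epsilon$. Moreover $N^*(k,\epsilon)\le N$, and this is achieved by a learner that outputs a DA in $\Theta$.*

*Proof.* Use Lemma 3.3 with $\delta$ a sufficiently large constant power of $\epsilon/(Bhd)$, so that $\Lambda_\delta\le C\Lambda$. Let $V'=(Bhd)^CV$ be the bound on the estimates.

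Put $e^t=\bar G^t-\nabla f(\theta^t)$ and $P^t=(\theta^t-\theta^{t+1})/\gamma$. Projection onto a convex set gives $\langle\bar G^t,P^t\rangle\ge\|P^t\|^2$ and $\|P^t-\mathcal G(\theta^t)\|\le\|e^t\|$. By smoothness,
$$f(\theta^{t+1})-f(\theta^t)\le-\tfrac{3\gamma}4\|P^t\|^2+\gamma\|e^t\|\|P^t\|\le-\tfrac\gamma2\|P^t\|^2+\gamma\|e^t\|^2 .$$
We have $0\le f\le d$, and there are at most $3hd$ parameters. Summing over $t$ therefore yields
$$\mathbb E\|\mathcal G(\theta^R)\|^2\le\frac{8L'd}{T}+18hd\Big(\delta^2+\frac{V'^2}{n}\Big).$$
This is at most $\epsilon$ for suitable $T$ and $n$ with $Tn\le(Bhd/\epsilon)^CV^2$.

For the second claim, take a finite net $\Theta_0\subset\Theta$ with $\min_{\Theta_0}f\le f^*+\epsilon/3$ and $\log|\Theta_0|\le Chd\Lambda$. Output the point of $\Theta_0$ with the smallest average estimate of $f$. By Hoeffding's maximal inequality, its expected excess error is at most $\epsilon/3+2\delta+CV'\sqrt{hd\Lambda/N}\le\epsilon$. $\square$

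The exponential cost disappears at coarse accuracy, if the output need not be a DA. The proof is a standard aggregation argument, run across the units of a single example.

**Theorem 3.5 (Coarse accuracy is cheap).** *Let $\Lambda=\log(Bhd)$. For every $k\ge1$, $N^*(k,Ch\Lambda/\tau)\le Cd^3h\Lambda$.*

*Proof.* Fix $\theta$, and let $\phi({\bf v})=\sigma({\bf W}^T{\bf v}+{\bf b}')$ be its decoder. There is a grid $\mathcal H\subset[0,1]^h$, independent of $\theta$, with $\log|\mathcal H|\le Ch\Lambda$ and
$$\mathbb E\min_{{\bf v}\in\mathcal H}\|{\bf x}-\phi({\bf v})\|^2\le f(\theta)+1 .$$
Let ${\bf v}^*({\bf x})$ attain this minimum.

Let $j_1,\dots,j_k$ be a uniformly random sequence of distinct units, and put $y_j=\tilde x_j/p$. Let $\psi^t\in[0,1]^d$ be the average of $\phi({\bf v})$ over $\mathcal H$ with weights proportional to $\exp(-\frac{p^2}2\sum_{s<t}(y_{j_s}-\phi_{j_s}({\bf v}))^2)$. The squared loss on $[0,1/p]$ is $(p^2/2)$-exp-concave. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Section 3.3) thus gives
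$$\sum_t(y_{j_t}-\psi^t_{j_t})^2\le\sum_t\big(y_{j_t}-\phi_{j_t}({\bf v}^*)\big)^2+2p^{-2}\log|\mathcal H| .$$
Given ${\bf x}$, the sequence and the earlier observations, $y_{j_t}$ has mean $x_{j_t}$. Its variance cancels when we take expectations, so
$$F(\theta):=\frac dk\,\mathbb E\sum_t(x_{j_t}-\psi^t_{j_t})^2\le f(\theta)+1+Ch\Lambda/\tau .$$

By Jensen's inequality, the denoiser $\hat x_j(\tilde{\bf x})=\frac1k\sum_t\mathbb E[\psi^t_j\mid j_t=j,\tilde{\bf x}]$ has error at most $F(\theta)$. Also, $F(\theta)$ is the mean of a $[0,d]$-valued variable that can be computed from one fragment, by ordering $S$ at random and corrupting ${\bf x}_S$. Minimizing its empirical mean over the net $\Theta_0$ of the previous proof, with $\epsilon=1$, costs a further $1+Cd\sqrt{hd\Lambda/N}$. $\square$

*Remarks.* Per visible unit, this excess error is $O(h\Lambda/k)$. So sections somewhat larger than the hidden layer carry enough information for a good average reconstruction. This is consistent with the experiments of Ithapu et al. (2015), although the learner is different.

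## 4 Limits of distributed DA pre-training

We now show that both thresholds in Theorem 3.4 are real. The hard distributions are secret sharing schemes that a DA can decode. The link between such schemes and approximate degree is due to Bogdanov et al. (2016). Throughout this section we assume $B\ge d^{12}$.

**Definition ($(m,\Delta)$-scheme).** A scheme is a joint distribution of a uniform ${\bf y}\in\{0,1\}^m$ and a binary string $X$ placed on at most $d-m$ visible units. The coordinates of $X$ are divided into at most $h$ blocks. Let $\tilde z_i$ be the OR of block $i$ after corruption. We require two properties.

- **(S1)** There are affine maps $T_1,\dots,T_m$, with coefficients at most $d^7$ in absolute value, such that $\Pr[(2y_j-1)T_j(\tilde{\bf z})\ge1]\ge1-\zeta/20$ for each $j$.
- **(S2)** For every value of ${\bf y}$, the conditional law of $(S,X_S)$ is within total variation distance $\Delta$ of its law given ${\bf y}=0$.

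**Lemma 4.1 (From schemes to sample sizes).** *If $d\ge C$ and an $(m,\Delta)$-scheme exists with $m\ge1$, then $N^*(k,\epsilon)\ge\zeta/(20\Delta)$ for all $\epsilon\le\zeta m/10$. In particular, $N^*=\infty$ if $\Delta=0$.*

*Proof.* For ${\bf s}\in\{0,1\}^m$, let $\mathcal D_{\bf s}$ be the law of ${\bf x}=({\bf y}\oplus{\bf s},\,X/d,\,0,\dots,0)$. Call the first $m$ units *targets*.

We first exhibit a good DA for $\mathcal D_{\bf s}$. Assign one hidden unit to each block, with weight $2d^{11}$ on the units of that block and bias $-d^{10}$. For target $j$, use the coefficients of $(1-2s_j)\,d\,T_j$ as its weights and output bias. Give all other visible units output bias $-3d^{11}$. Set the remaining parameters to zero.

Because the weights are tied, the targets also feed the hidden layer, but they contribute at most $d^9$ to any pre-activation. So hidden unit $i$ is within $e^{-d^9}$ of $\tilde z_i$. On the event in (S1), target $j$ is then reconstructed with error at most $e^{-(d-1)}$. At every other unit, both the input and the output lie in $[0,1/d]$. Hence
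$$f^*\le\zeta m/20+2/d .$$

Now let ${\bf s}$ be uniform. A fragment is a function of $({\bf y}\oplus{\bf s},S,X_S)$. By (S2), its law is within $\Delta$ of a law that does not depend on ${\bf s}$. Training on that law instead changes the expected loss on each target by at most $N\Delta$.

After this replacement, each target $x_j$ of a test example is a fair bit, independent of the learner's output and of all other coordinates. Only $\tilde x_j$ carries information about it, and the least possible squared error is $\frac{\zeta}{2(1+\zeta)}\ge\zeta/4$. If $N\Delta<\zeta/20$, the excess error averaged over ${\bf s}$ therefore exceeds $3\zeta m/20-2/d\ge\zeta m/10$. $\square$

We next share many bits at once, with perfect privacy and with threshold functions as decoders. As in Kou et al. (2027), a signal is hidden by noise orthogonal to it. Here the signal fills half of the dimensions, and the noise has a compactly supported Fourier transform, which makes the privacy exact. We use Kashin's theorem (1977): for an absolute constant $c_0\in(0,1]$ and every $n$, some subspace $E\subset\mathbb R^n$ of dimension $\lfloor n/2\rfloor$ satisfies $\|v\|_1\ge c_0\sqrt n\|v\|_2$ for all $v\in E$. Put
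$$m=\lfloor n/2\rfloor,\qquad r=\lfloor c_0^2n/8\rfloor,\qquad H=n\lceil6\log_2n\rceil. \tag{3}$$

**Lemma 4.2 (Many secrets with threshold decoders).** *For $n\ge C$ there is a joint law of a uniform ${\bf y}\in\{0,1\}^m$ and a string ${\bf z}\in\{0,1\}^H$ such that any $2r$ bits of ${\bf z}$ are jointly independent of ${\bf y}$. Moreover, there are affine maps $T_j$, with coefficients at most $n^6$ in absolute value, such that $\Pr[(2y_j-1)T_j({\bf z})\ge1]\ge1-\zeta/60$ for each $j$.*

*Proof.* Fix a real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$. Let $\psi=\varphi(\cdot-a)-\varphi(\cdot+a)$. Its positive and negative parts $\psi_\pm$ have equal integrals, which are at most $\zeta/120$ for a small constant $a>0$. Define probability measures
$$\nu_1\propto\delta_a+\psi_-(t)\,dt,\qquad \nu_0\propto\delta_{-a}+\psi_+(t)\,dt .$$
Their difference is proportional to $\delta_a-\delta_{-a}-\psi$. So their characteristic functions agree on $[-1,1]$.

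Let the columns of ${\bf U}\in\mathbb R^{n\times m}$ be an orthonormal basis of $E$, and let $\Pi$ project onto $E^\perp$. Given ${\bf y}$, draw $t_j\sim\nu_{y_j}$ independently. Draw $\omega_1,\dots,\omega_n$ independently with density $(1-\cos x)/(\pi x^2)$, whose characteristic function is $(1-|\xi|)_+$. Set
$${\bf u}={\bf U}{\bf t}+\frac{4\sqrt n}{c_0}\,\Pi\boldsymbol\omega,\qquad\text{so that }{\bf U}^T{\bf u}={\bf t}.$$

Let $\xi\in\mathbb R^n$ have at most $2r$ nonzero coordinates. Kashin's inequality for $\xi-\Pi\xi\in E$ gives
$$c_0\sqrt n\,(\|\xi\|_2-\|\Pi\xi\|_2)\le\|\xi-\Pi\xi\|_1\le\tfrac{c_0}2\sqrt n\,\|\xi\|_2+\sqrt n\,\|\Pi\xi\|_2 .$$
Hence $\|\Pi\xi\|_2\ge c_0\|\xi\|_2/4$. We also have
$$\mathbb E[e^{i\langle\xi,{\bf u}\rangle}\mid{\bf y}]=\prod_j\hat\nu_{y_j}\big(({\bf U}^T\xi)_j\big)\ \prod_l\Big(1-\frac{4\sqrt n}{c_0}|(\Pi\xi)_l|\Big)_+ .$$
If the second product is nonzero, then $\|\Pi\xi\|_2\le c_0/4$, and so $\|\xi\|_2\le1$. In that case every $({\bf U}^T\xi)_j$ lies in $[-1,1]$, and the first product does not depend on ${\bf y}$. Thus any $2r$ coordinates of ${\bf u}$ are independent of ${\bf y}$.

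Clip each $u_l$ to $[-n^4,n^4]$ and round it to a multiple $\hat u_l$ of $1/n$. Let ${\bf z}$ list the binary digits of the integers $n(\hat u_l+n^4)$. This processing acts on each coordinate separately, so it preserves the independence. Also, $\hat{\bf u}$ is an affine function of ${\bf z}$.

Put $T_j({\bf z})=\frac2a({\bf U}^T\hat{\bf u})_j$, which has coefficients $O(n^5)$. With probability $1-O(1/n)$, all $|t_j|$ and $|\omega_l|$ are at most $n^2$. Then nothing is clipped, and $|({\bf U}^T\hat{\bf u})_j-t_j|\le n^{-1/2}$. Finally, $t_j=(2y_j-1)a$ with probability at least $1-\zeta/120$. For large $n$ these two events give the claim. $\square$

A hidden unit can compute the OR of a long block, and we use this to multiply the privacy by the square root of the block length. The quadratically spaced nodes below come from Špalek's (2008) dual polynomial for OR. Removing the terms with many faulty blocks adapts an idea of Sherstov (2012). Here it has to be done for all $2^m$ secrets together.

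**Lemma 4.3 (Amplifying privacy).** *In the setting of Lemma 4.2, there is an integer $A\asymp\log n$ with the following property. For every integer $D\ge1$ there is a joint law of the uniform ${\bf y}$ and a binary string $Y$, made of $H$ blocks of length $AD^2$, such that:*

1. *any $rD$ coordinates of $Y$ are jointly independent of ${\bf y}$;*
2. *the joint law of ${\bf y}$ and the ORs of the blocks is within total variation distance $2^{-n/2}$ of the law of $({\bf y},{\bf z})$.*

*Proof.* Put $\lambda=e^22^{n/r}=O(1)$, $A=\lceil7\lambda H/r\rceil$ and $\eta=7/A$. Let $\pi_w$ be the uniform distribution on strings of length $AD^2$ and weight $w$. Its marginal on any $D$ or fewer coordinates is a polynomial in $w$ of degree at most $D$.

Interpolate this polynomial at the nodes $Ai^2$, $0\le i\le D$, and evaluate at $w=1$. The Lagrange coefficients $L_i$ sum to $1$. For $i\ge1$ they satisfy
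$$|L_i|\le\frac1{Ai^2}\prod_{1\le l\le D,\ l\ne i}\frac{l^2}{|i^2-l^2|}=\frac1{Ai^2}\cdot\frac{2\,D!^2}{(D-i)!\,(D+i)!}\le\frac2{Ai^2}.$$
So the signed measure $\chi=\sum_{i\ge1}L_i(\pi_{Ai^2}-\pi_0)$ has total mass zero and $\|\chi\|\le\eta$. Furthermore, $\alpha_0:=\pi_0$ and $\alpha_1:=\pi_1-\chi$ have the same marginals on any $D$ coordinates.

Since $\pi_b=\alpha_b+b\chi$ for $b\in\{0,1\}$, we can expand
$$P_{\bf y}:=\mathbb E\Big[\bigotimes_{i=1}^H\pi_{z_i}\,\Big|\,{\bf y}\Big]=\sum_{I\subseteq[H]}\mathbb E\Big[\bigotimes_{i\in I}z_i\chi\otimes\bigotimes_{i\notin I}\alpha_{z_i}\,\Big|\,{\bf y}\Big].$$
Let $\mathcal E_{\bf y}$ be the sum of the terms with $|I|>r$. It has total mass zero, and
$$\|\mathcal E_{\bf y}\|\le\sum_{|I|>r}\eta^{|I|}(1+\eta)^{H-|I|}\le\lambda^{-r}(1+\eta+\lambda\eta)^H\le\lambda^{-r}e^{2r}=2^{-n}.$$

Fix a set of $rD$ coordinates. At most $r$ blocks contain more than $D$ of them. The marginal of the tensor product indexed by $I$ depends on ${\bf z}$ only through those blocks and the blocks in $I$. When $|I|\le r$, this involves at most $2r$ bits. By Lemma 4.2, the marginal of $P_{\bf y}-\mathcal E_{\bf y}$ therefore does not depend on ${\bf y}$.

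To restore positivity, let $\Gamma=\sum_{{\bf y}'}|\mathcal E_{{\bf y}'}|$, so that $\|\Gamma\|\le2^{m-n}\le2^{-n/2}$. Given ${\bf y}$, draw $Y$ from
$$\frac{P_{\bf y}-\mathcal E_{\bf y}+\Gamma}{1+\|\Gamma\|}.$$
This is a probability measure with the first property. It dominates $P_{\bf y}/(1+\|\Gamma\|)$, and under $P_{\bf y}$ the ORs are distributed as ${\bf z}$ given ${\bf y}$. This gives the second property. $\square$

**Theorem 4.4 (The threshold at $\sqrt{d_hd_v}$).** *Let $h\ge C$, $d\ge Ch\log^2h$ and $\epsilon\le ch/\log h$.*

1. *If $k\le c\sqrt{hd}/\log^2h$, then $N^*(k,\epsilon)=\infty$.*
2. *If $\tau\le c/\log^3h$, then $N^*(k,\epsilon)\ge\exp\big(ch/(\tau\log^4h)\big)$.*

*Proof.* Take the largest $n$ with $H\le h$ in (3). Then $m$ and $r$ are both of order $h/\log h$. Let $\ell$ be the least integer with $H\zeta^\ell\le\zeta/60$. Obtain $X$ from the string $Y$ of Lemma 4.3 by repeating each coordinate $\ell$ times within its block.

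Corruption changes the OR of some block with probability at most $H\zeta^\ell$. So the failure probability in (S1) is at most $\zeta/60+2^{-n/2}+\zeta/60\le\zeta/20$. Any $rD$ coordinates of $X$ are still independent of ${\bf y}$.

The length of $X$ is $QD^2$, where $Q=H\ell A\asymp h\log^2h$. The construction thus fits in the visible layer whenever
$$1\le D\le D_1:=\big\lfloor\sqrt{d/(2Q)}\big\rfloor,$$
and $D_1\ge1$ by assumption.

If $k\le rD_1$, take $D=D_1$. Then $\Delta=0$, and Lemma 4.1 gives $N^*=\infty$. Since $rD_1\ge c\sqrt{hd}/\log^2h$, this proves the first claim.

For the second claim we may assume $k>rD_1$. Take $D=\lfloor r/(8\tau Q)\rfloor$. The bound on $\tau$ gives $D\ge1$, and
$$D<\frac d{8QD_1}\le\frac{(D_1+1)^2}{4D_1}\le D_1 .$$
A fragment reveals nothing about ${\bf y}$ through $X$ unless it contains more than $rD$ coordinates of $X$. Hence
$$\Delta\le\binom{QD^2}{rD}\tau^{rD}\le\Big(\frac{e\tau QD}{r}\Big)^{rD}\le2^{-rD}.$$
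Finally, $rD\ge r^2/(16\tau Q)\ge ch/(\tau\log^4h)$, and Lemma 4.1 applies. $\square$

It remains to treat fractions just below $1-\zeta$. Here a fragment sees nearly every block, and we exploit the few blocks that it misses and the DA does not.

**Theorem 4.5 (The threshold at $1-\zeta$).** *Fix $0<\tau_0<1-\zeta$. Put $\rho=\log(1-\tau_0)/\log\zeta\in(0,1)$, and fix $0<\beta<1-\rho$. There is $C'=C'(\zeta,\tau_0,\beta)$ such that, whenever $\tau\le\tau_0$, $d\ge C'h\log h$ and $1\le\epsilon\le h/C'$,*
$$N^*(k,\epsilon)\ge\epsilon^{-1}\exp\big((h/\epsilon)^\beta\big).$$

*Proof.* We use $J=\lceil\epsilon\rceil$ independent copies of one construction, each with a budget of $P=\lfloor h/J\rfloor$ blocks. Fix $\beta<\beta'<1-\rho$ and apply Lemma 4.2 with $n=\lfloor P^{\beta'}\rfloor$. Let $\ell$ be the least integer with $P\zeta^\ell\le\zeta/60$, and put $q=(1-\tau_0)^\ell\ge cP^{-\rho}$. Let $g$ be the least odd integer with
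$$\eta:=\frac3{\sqrt{qg}}\le\frac r{2eH}.$$
Then $g\le CP^\rho\log^2n$, so $gH\le P$ when $C'$ is large.

Replace each bit $z_i$, independently, by a uniformly random string of length $g$ and weight $(g-1)/2+z_i$. Call this string a *group*. Repeat each of its bits $\ell$ times to form a block. Each $z_i$ is an affine function of the block values, and all block values of a copy survive corruption with probability at least $1-\zeta/60$. So (S1) holds. The copies and their targets occupy at most $h(\ell+1)\le d$ visible units.

For (S2), first suppose that each unit is observed independently with probability $\tau_0$. In a given group, the number of blocks missed entirely is $s\sim\mathrm{Bin}(g,q)$. Condition on the observed positions, and let $j$ be the number of missed ones when $z_i=0$. This variable is hypergeometric, with $\mathbb E\,2j=s-s/g$ and $\mathrm{Var}(2j)\le s$.

The two possible weights have equally many strings. So the likelihood ratio of the observation, for $z_i=1$ against $z_i=0$, is $\binom s{j+1}/\binom sj=\frac{s-j}{j+1}$. The conditional total variation distance is therefore
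$$\mathbb E\,\frac{(2j+1-s)_+}{j+1}\le\frac{2\,\mathbb E|2j+1-s|}{s+1}\le\frac{2(\sqrt s+1)}{s+1}\le\frac3{\sqrt{s+1}} .$$
Since $\mathbb E\frac1{s+1}\le\frac1{qg}$, the unconditional distance is at most $\eta$.

Two laws at distance at most $\eta$ share a mixture component of weight $1-\eta$. So the observation of a copy can be simulated by a procedure that looks at each $z_i$ independently with probability $\eta$. It looks at more than $r$ bits with probability at most $(eH\eta/r)^r\le2^{-r}$, and otherwise its output is independent of ${\bf y}$. Over all copies, the distance between any two values of the secrets is at most $J2^{-r}$.

Since $k\le\tau_0d$, the independently observed set has at least $k$ elements with probability at least $1/2$. On that event it can be thinned to a uniform $k$-subset, which cannot increase the conditional distance. Hence (S2) holds with $\Delta\le2J2^{-r}$.

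The scheme has $Jm\ge10\epsilon/\zeta$ secrets, so Lemma 4.1 gives $N^*\ge\zeta2^r/(80\epsilon)$. The claim follows because $r\ge c(h/\epsilon)^{\beta'}$. $\square$

**Corollary 4.6 (Sample size of distributed DA).** *Fix $\zeta$, $\epsilon\in(0,1]$ and $a\in(0,1)$. Let $d_v\to\infty$, with $d_v^a\le d_h\le d_v/\log^3d_v$ and $d_v^{12}\le B\le d_v^{O(1)}$.*

1. *If $\tau$ tends to a limit above $1-\zeta$, then $N^*=d_v^{O(1)}$.*
2. *If $\tau$ tends to a limit in $(0,1-\zeta)$, then $d_h^{\Omega(1)}\le\log N^*\le O(d_h\log d_v)$.*
3. *If $\tau\to0$ and $k/\sqrt{d_hd_v\log d_v}\to\infty$, then $\log N^*=d_h^{1+o(1)}/\tau$. If also $\tau\le c/\log^3d_h$, then*
$$\Omega\Big(\frac{d_hd_v}{k\log^4d_h}\Big)\le\log N^*\le O\Big(\frac{d_hd_v\log d_v}{k}\Big).$$
4. *If $k\le c\sqrt{d_hd_v}/\log^2d_h$, then $N^*=\infty$.*

*Proof.* The upper bounds are Theorem 3.4 with $\Lambda=O(\log d_v)$. The lower bounds follow from Theorems 4.4 and 4.5, since $N^*$ is nonincreasing in $\epsilon$. In the third case with $\tau>c/\log^3d_h$, we have $1/\tau=d_h^{o(1)}$, and Theorem 4.5 applies with every $\beta<1$ because $\rho\to0$ as $\tau_0\to0$. $\square$

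*Remarks.* These results also locate the accuracy that polynomially many examples can reach. Keep the assumptions on $d_h$ and $B$, and fix $\tau<1-\zeta$. Theorem 3.5 attains excess error $O(d_h\log d_v)$ with polynomially many examples. By Theorem 4.5, excess error $d_h/(\log d_v)^{2/\beta}$ already needs $d_v^{\Omega(\log d_v)}$ examples. So the attainable excess error is $\tilde\Theta(d_h)$ below the threshold $1-\zeta$, while above it every inverse polynomial accuracy is attainable.

## 5 Conclusion

We determined, up to logarithmic factors, how finely DA pre-training can be divided. The condition $\tau>1-\zeta$, which entered the earlier analysis as a requirement of one construction, is the boundary of polynomial sample size for every learner. Below it, the corruption still permits consistent learning and convergent stochastic gradients, down to sections whose number of visible units is about the square root of the number of weights.

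Two quantitative gaps remain. For fixed $\tau<1-\zeta$, the exponent of $d_h$ in $\log N^*$ is only known to lie between $1-\log(1-\tau)/\log\zeta$ and $1$. For very small $\tau$, the error attainable with polynomially many examples is only known to lie between roughly $d_h$ and $d_h/\tau$. Our lower bounds also use worst-case data and polynomially large weights, and it would be useful to know which properties of natural data rule them out.
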